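# ON SELF-DUAL COMPLETELY POSITIVE CONES: A CLASSIFICATION UP TO POLYHEDRAL SUMMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal K_{\mathcal C}$ be the convex cone generated by the matrices $uu^T$, with $u$ in an arbitrary closed cone $\mathcal C\subseteq\mathbb R^n$. This paper determines, up to a polyhedral direct summand, when the dual of $\mathcal K_{\mathcal C}$ in its span is linearly isomorphic to a cone of the same kind. The irreducible non-polyhedral cones with this property are the positive semidefinite cones and three explicit families of three-dimensional cones, which come from arithmetic, geometric, and hyperbolic progressions. Of these, exactly the semidefinite cones and the geometric family are self-dual with respect to some inner product. If $\mathcal C$ has nonempty interior or $\mathcal C\setminus\{0\}$ is connected, only the semidefinite cones occur. The polyhedral summands are not classified.

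**Key words.** Completely positive cones, Copositive cones, Self-dual cone, Irreducible cone, Poncelet polygon.

**AMS subject classifications.** 15B48, 52A20, 90C20.

## 1. Introduction.

Let $\mathcal C$ be a closed, possibly nonconvex, cone in $\mathbb R^n$. In the space $\mathcal S^n$ of real symmetric matrices, it defines the *completely positive cone*

$$\mathcal K_{\mathcal C}:=\Big\{\sum uu^T: u\in\mathcal C\Big\}\quad\text{(finite sums)}\tag{1.1}$$

and the *copositive cone*

$$\mathcal E_{\mathcal C}:=\{A\in\mathcal S^n: u^TAu\ge 0\text{ for all }u\in\mathcal C\}.\tag{1.2}$$

These are dual to each other under the trace inner product. For $\mathcal C=\mathbb R^n$, both equal the positive semidefinite cone $\mathcal S^n_+$. By the work of Burer [2] and of Eichfelder and Povh [4], large classes of nonconvex quadratic programs are linear programs over $\mathcal K_{\mathcal C}$, where $\mathcal C=\overline{\operatorname{cone}(\{1\}\times G)}$ and $G$ is a constraint set. As $G$ may be disconnected or discrete, it is natural to allow all closed cones.

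Gowda and Sznajder [8] asked which properties of symmetric cones are shared by $\mathcal K_{\mathcal C}$. On self-duality, they proved that $\mathcal K_{\mathcal C}=\mathcal E_{\mathcal C}$ exactly when $\mathcal C\cup-\mathcal C=\mathbb R^n$. Their argument uses the inclusions $\mathcal K_{\mathcal C}\subseteq\mathcal S^n_+\subseteq\mathcal E_{\mathcal C}$, and so is tied to the trace inner product. In the theory of symmetric cones [5], however, any inner product may be used. This makes the question harder (see [7], [11]), and it changes the answer. For instance, if $G=\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$, then $\mathcal K_{\mathcal C}\ne\mathcal S^2_+$, yet $\mathcal K_{\mathcal C}$ is self-dual with respect to $2A_{11}B_{11}+3A_{12}B_{12}+A_{22}B_{22}$.

We study a still weaker property: the dual of $\mathcal K_{\mathcal C}$, taken in its span, is linearly isomorphic to *some* completely positive cone, of any order. This says that both members of a primal-dual pair of conic programs are completely positive programs. With no convexity or regularity assumption on $\mathcal C$, we prove the following.

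- The property holds if and only if $\mathcal K_{\mathcal C}$ is a direct sum of positive semidefinite cones, three-dimensional cones from three explicit families, and a polyhedral cone having the same property (Theorem 6.1).
- An irreducible non-polyhedral $\mathcal K_{\mathcal C}$ is self-dual for some inner product if and only if it is a positive semidefinite cone or comes, as in the example above, from two geometric progressions with the same ratio (Theorem 6.2).
- If $\mathcal C$ has nonempty interior or $\mathcal C\setminus\{0\}$ is connected, the property holds if and only if $\mathcal C\cup-\mathcal C$ is a subspace (Corollary 6.3).

Thus, in the last case, self-duality in any inner product already forces $\mathcal K_{\mathcal C}$ to be a symmetric cone, without the homogeneity that the Koecher–Vinberg theorem assumes. The polyhedral summand remains undetermined; see Remark 6.5.

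Some special cases follow from known facial structure. All extreme rays of a completely positive cone are exposed. The copositive cone of an orthant [3], or of any symmetric cone of dimension at least two [14], has a non-exposed extreme ray, and so is not isomorphic to a completely positive cone. For recent work on the faces of $\mathcal K_{\mathcal C}$ over symmetric cones, see [13]. Hildebrand [10] studied the cones $\mathcal K_{\mathcal C}$ that are linear sections of $\mathcal S^n_+$; for these, our classification has no undetermined part (Corollary 6.4). Self-dual polyhedral cones are treated in [1], [7].

Section 2 contains the examples and three lemmas. In Section 3, we show that the largest components of the Zariski closure of $\mathcal C$ must be linear. Section 4 proves that one such component splits off as a direct summand, and Section 5 identifies that summand. The classification is in Section 6, and consequences for copositive cones are in Section 7.

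## 2. Preliminaries.

We use the following facts from [8, Proposition 3.1]: $\mathcal K_{\mathcal C}$ is closed and pointed, its dual in $\mathcal S^n$ is $\mathcal E_{\mathcal C}$, and its extreme vectors are the matrices $uu^T$ with $0\ne u\in\mathcal C$.

For a closed pointed convex cone $K$, let $K^\#$ be the cone of linear functionals on $\operatorname{span}K$ that are nonnegative on $K$. So $\mathcal K_{\mathcal C}^\#=\mathcal E_{\mathcal C}$ when $\mathcal K_{\mathcal C}$ spans $\mathcal S^n$. Isomorphisms of cones are linear bijections between their spans. We write $K=K_1\oplus K_2$ if $K=K_1+K_2$ and the two spans meet only in $0$. We say that $K$ is

(a) *irreducible* if it is not a direct sum of two nonzero cones;

(b) *of CP type* if it is isomorphic to $\mathcal K_{\mathcal D}$ for a closed cone $\mathcal D$ in some $\mathbb R^m$;

(c) *self-dual* if it equals its dual for some inner product on $\operatorname{span}K$.

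The cone $\mathcal K_{\mathcal C}$ depends only on $X=\mathcal C\cup-\mathcal C$. We therefore work with *balanced* closed cones, those with $X=-X$. The lines in $X$ form a compact subset $\mathbb PX$ of real projective space. A nonzero $u\in X$ is a *limit direction* if its line is not isolated in $\mathbb PX$.

For a set $T$ of real vectors, $\widehat T$ is the Zariski closure, in complex projective space, of the lines through its nonzero points. We put $\delta(T):=\dim\widehat T$, with $\dim\emptyset=-1$. Each irreducible component of $\widehat T$ contains a Zariski dense set of points of $T$. Only elementary dimension theory [9] is needed. A form *vanishes on* a subspace or variety if it is identically zero there. The norm of a form is its maximum modulus on the unit sphere.

To avoid repeated passages to subsequences, *we fix a free ultrafilter on $\mathbb N$ and take all limits along it*. A statement holds *eventually* if it holds for a set of indices in the ultrafilter. Thus every bounded sequence converges, ordinary limits are unchanged, and a sequence in a finite union of sets eventually lies in one of them.

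**Example 2.1.** Let $G\subseteq\mathbb R$ be closed and unbounded. Let $X(G)\subseteq\mathbb R^2$ be the union of the lines through $e_2=(0,1)$ and through the points $(1,s)$, $s\in G$. Identify a quadratic form $q$ with the polynomial $q(1,s)$, and call the components of $\mathbb R\setminus G$ *gaps*. A base of $\mathcal K_{X(G)}$ is the convex hull of a closed subset of an ellipse. Its extreme supporting lines are the chords across the gaps and the tangents at the non-isolated points. Hence the extreme rays of $\mathcal E_{X(G)}$ are generated by

- $(s-\alpha)(s-\beta)$, for each bounded gap $(\alpha,\beta)$;
- a polynomial of degree one, for each unbounded gap;
- $(s-\alpha)^2$, for each accumulation point $\alpha\in G$;
- the constant $1$.

**Example 2.2.** For $h>0$, $c>0$, and $\theta\in\mathbb R$, consider the following sets $G$, where $j$ ranges over $\mathbb Z$, and polynomials $b$.

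| type | $G$ | $b(s,t)$ |
|---|---|---|
| arithmetic | $\{2jh\}$ | $(s-t)^2-h^2$ |
| geometric | $\{0\}\cup\{e^{2jh}\}\cup\{-ce^{2jh}\}$ | $s^2-2st\cosh h+t^2$ |
| hyperbolic | $\{\sinh(\theta+2jh)\}$ | $s^2-2st\cosh h+t^2-\sinh^2h$ |

The roots of $b(\cdot,t)$ are, respectively,

$$t\pm h,\qquad te^{\pm h},\qquad \sinh(\operatorname{arsinh}t\pm h).\tag{2.1}$$

Let $G'$ be obtained from $G$ by replacing $2j$ with $2j+1$. By Example 2.1, the extreme rays of $\mathcal E_{X(G)}$ are generated by $1$ and the $b(\cdot,t)$, $t\in G'$. The linear map sending $(1,t)(1,t)^T$ to $b(\cdot,t)$ for all real $t$ is invertible and sends $e_2e_2^T$ to $1$. So it carries $\mathcal K_{X(G')}$ onto $\mathcal E_{X(G)}$, which is therefore of CP type.

A *progression cone* of one of these three types is the image of $X(G)$ under an injective linear map $\mathbb R^2\to\mathbb R^n$. Its completely positive cone is three-dimensional and not simplicial, hence irreducible.

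### 2.1. Some basic lemmas.

The first lemma is a standard dimension count.

**Lemma 2.3.** *Let $b(x,y)$ be a biquadratic form, and let $Z_1,\dots,Z_r$ $(r\ge0)$ be irreducible projective varieties in the $x$-space. Let $T$ be a set of nonzero vectors $y$ for which $b(\cdot,y)$ vanishes on none of the $Z_i$. Suppose that, for a Zariski dense set of tuples $(z_1,\dots,z_r)\in Z_1\times\dots\times Z_r$, there is $y\in T$ with $b(z_i,y)=0$ for all $i$. Then $\delta(T)\ge r$.*

*Proof.* Let $T^\circ$ be the Zariski open subset of $\widehat T$ where $b(\cdot,y)$ vanishes on none of the $Z_i$. Consider the variety of all $(y,z_1,\dots,z_r)\in T^\circ\times\prod Z_i$ with $b(z_i,y)=0$ for all $i$. Its fibers over $T^\circ$ have dimension at most $\sum\dim Z_i-r$, and its projection to $\prod Z_i$ is dominant. $\square$

**Lemma 2.4.** *If a cone $X$ is Zariski dense in a nonzero real vector space $V$, then it contains unit vectors $u_1,u_2,\dots$ such that every nonzero form on $V$ vanishes at only finitely many $u_k$.*

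*Proof.* Suppose $u_1,\dots,u_{k-1}$ have been chosen. For each degree $e\le k$ and each subset of these vectors, select a nonzero form of degree $e$ vanishing on the subset, if there is one. Choose $u_k$ outside the zeros of the finitely many selected forms. Now let $f\ne0$ have degree $e$. Each zero $u_k$ of $f$ with $k\ge e$ lowers the dimension of the space of forms of degree $e$ vanishing at the earlier zeros of $f$. This can happen only finitely often. $\square$

Let $Y$ be a balanced closed cone in a real space $W$ of dimension $d+1\ge2$. Let $a_k\to a$ be quadratic forms on $W$ that are nonnegative on $Y$. The *contact set* $\Lambda$ of the sequence $(a_k)$ consists of the nonzero limits $y=\lim y_k$, where $y_k\in Y$ and, eventually,

$$a_k(y_k)=0<a(y_k).\tag{2.2}$$

Note that $a$ vanishes on $\Lambda$. So the points of $\Lambda$ are limit directions of $Y$.

**Lemma 2.5.** *In this setting, suppose that $\delta(\Lambda)\ge d-1$. Then:*

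(i) *$a=p^2$ for a nonzero linear form $p$, and $\Lambda$ is Zariski dense in $\ker p$.*

(ii) *Eventually, $a_k$ does not vanish on $\ker p$.*

(iii) *Every quadratic form $c$ with $0\le c\le p^2$ on $Y$ is a multiple of $p^2$.*

*Proof.* (i) As $\Lambda$ is nonempty, $a\ne0$. So $\widehat\Lambda$ has a component $Z$ that is a hypersurface, defined by a real irreducible factor $f$ of $a$. Let $I$ be the space of quadratic forms divisible by $f$. Write
$$a_k=fg_k+t_kr_k,$$
where $t_k\ge0$ and $r_k$ has norm one and lies in a fixed complement of $I$. Then $r_k\to r\notin I$ and $g_k\to g$, where $a=fg$.

Suppose $f$ does not divide $g$. Take $y\in\Lambda$ on $Z$ with $g(y)\ne0$, and $y_k$ as in (2.2). Since $g_k(y_k)/g(y_k)\to1$ and $a(y_k)>0$, we eventually have
$$t_kr_k(y_k)=-f(y_k)g_k(y_k)<0.$$
On the other hand, $t_kr_k(y)=a_k(y)\ge0$. Hence $t_k>0$ eventually, and $r(y)=0$. Such points $y$ are Zariski dense in $Z$, so $r\in I$, a contradiction. Thus $a$ is a multiple of $f^2$, and a positive one by (2.2). This proves (i).

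(ii) Otherwise $a_k=pp_k$ eventually, with linear forms $p_k\to p$. Write $p_k=\gamma_kp+t_kr_k$, where $t_k\ge0$ and $r_k$ has norm one and lies in a fixed complement of $\mathbb Rp$. Then $\gamma_k\to1$ and $r_k\to r\notin\mathbb Rp$.

Take $y\in\Lambda$ and $y_k$ as in (2.2). Changing signs if necessary, assume that $p(y_k)>0$ eventually. Then $p_k(y_k)=0$, so $t_kr_k(y_k)<0$ eventually. For each fixed $j$ with $a_j=pp_j$, the inequality $a_j(y_k)\ge0$ gives $p_j(y_k)\ge0$ eventually, and hence $t_jr_j(y)=p_j(y)\ge0$. It follows that $r(y)=0$. By (i), $r$ vanishes on $\ker p$, a contradiction.

(iii) The form $c$ vanishes on $\Lambda$, so $c=pp'$ with $p'$ linear. For $y_k$ as in (2.2), we get $|p'(y_k)|\le|p(y_k)|$ eventually. Thus $p'$ vanishes on $\Lambda$ and is a multiple of $p$. $\square$

## 3. Some elementary properties of dual pairs.

Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be balanced closed cones. An isomorphism $\mathcal K_X^\#\cong\mathcal K_Y$ is the same as a nondegenerate bilinear form $B$ on $\operatorname{span}\mathcal K_X\times\operatorname{span}\mathcal K_Y$ under which the two cones are dual. Extend $B$ in any way to $\mathcal S^n\times\mathcal S^m$, and put

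$$b(x,y):=B(xx^T,yy^T).$$

We call $(X,Y,b)$ a *dual pair*. Clearly, $b\ge0$ on $X\times Y$. The definition is symmetric, so each statement below also holds with $X$ and $Y$ interchanged. Let $N$ be the common dimension of $\mathcal K_X$ and $\mathcal K_Y$.

**Lemma 3.1.** *Let $(X,Y,b)$ be a dual pair, and let $q$ and $q_k\to q$ be quadratic forms that are nonnegative on $X$.*

(i) *There are $y_1,\dots,y_N\in Y$, called summands of $q$, such that $q=\sum_ib(\cdot,y_i)$ on $X$, and hence on $\widehat X$. Each $b(\cdot,y_i)$ vanishes at all zeros of $q$ in $X$.*

(ii) *If $y_{1k},\dots,y_{Nk}$ are summands of $q_k$, then their limits exist and are summands of $q$.*

(iii) *If $q=b(\cdot,y)$ with $0\ne y\in Y$, then there are $y_k\to y$ in $Y$ such that $b(\cdot,y_k)$ vanishes at all zeros of $q_k$ in $X$.*

*Proof.* There is a linear map $\Phi$ from quadratic forms to $\operatorname{span}\mathcal K_Y$ with $q(x)=B(xx^T,\Phi q)$ for $x\in X$. By duality, $\Phi q\in\mathcal K_Y$ when $q\ge0$ on $X$. Carathéodory's theorem gives $\Phi q=\sum_{i=1}^Ny_iy_i^T$, which proves (i). Statement (ii) holds because $\sum_i\|y_{ik}\|^2=\operatorname{trace}\Phi q_k$ is bounded. In (iii), $\Phi q=yy^T$. So the limits in (ii) are multiples of $y$, not all zero, and we rescale one of the sequences. $\square$

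**Proposition 3.2.** *For a dual pair, $\delta(X)=\delta(Y)$. Suppose that this number $d$ is at least one. Then every $d$-dimensional component of $\widehat X$ is the complex projective space of a real subspace $V$ of dimension $d+1$, and is disjoint from the other components of $\widehat X$.*

*Proof.* Let $Z$ be any component of $\widehat X$. Let the points of $X$ on $Z$ span a subspace $V$ of dimension $r+1$, so that $\dim Z\le r$. Given $r$ such points, choose a linear form $\ell$ vanishing at them but not on $V$. Some summand $y$ of $\ell^2$ has the property that $b(\cdot,y)$ vanishes at the $r$ points but not on $Z$. By Lemma 2.3,
$$\delta(Y)\ge r\ge\dim Z.$$
By symmetry, $\delta(X)=\delta(Y)=d$. If $\dim Z=d$, then $r=d$, and $Z$ is the projective space of $V$.

Suppose this $Z$ meets another component $Z'$, at a point represented by a complex vector $w$. Take $\xi_1,\dots,\xi_d\in X\cap V$ whose complex span does not contain $w$, and take $\xi'\in X\setminus V$ on $Z'$. Such tuples are Zariski dense in $Z^d\times Z'$. As $w$ is not in the complex span of $\xi_1,\dots,\xi_d,\xi'$, a real linear form $\ell$ vanishes at these vectors and not at $w$. Some summand $y$ of $\ell^2$ has $b(w,y)\ne0$, so $b(\cdot,y)$ vanishes on neither $Z$ nor $Z'$. Lemma 2.3 gives $\delta(Y)\ge d+1$, a contradiction. $\square$

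We call these subspaces $V$ the *top spaces* of $X$. There are finitely many, and distinct ones meet only in $0$. The cone $X\cap V$ is Zariski dense in $V$, and $\mathbb P(X\cap V)$ *is open and closed in* $\mathbb PX$. The points of $X$ lying in no top space form a set with $\delta<d$.

**Lemma 3.3.** *Let $W$ be a top space of $Y$, and let $0\ne x\in X$. Let $a_k$ be quadratic forms on $W$, nonnegative on $Y\cap W$, that converge to $a:=b(x,\cdot)|_W$. Then there are $x_k\to x$ in $X$ such that $b(x_k,\cdot)$ vanishes at all zeros of $a_k$ in $Y\cap W$.*

*Proof.* Let $P$ be the orthogonal projection onto $W$. There is $\rho>0$ with $\|y-Py\|^2\ge\rho$ for all unit vectors $y\in Y\setminus W$. The forms
$$q_k(y)=b(x,y)+(a_k-a)(Py)+\rho^{-1}\|a_k-a\|\,\|y-Py\|^2$$
are nonnegative on $Y$, agree with $a_k$ on $W$, and converge to $b(x,\cdot)$. Apply Lemma 3.1(iii). $\square$

## 4. Reducibility.

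Throughout this section, $(X,Y,b)$ is a dual pair with $d=\delta(X)\ge1$.

**Theorem 4.1.** *There are top spaces $V$ of $X$ and $W$ of $Y$ such that, with $X'=(X\setminus V)\cup\{0\}$ and $Y'=(Y\setminus W)\cup\{0\}$,*
$$\mathcal K_X=\mathcal K_{X\cap V}\oplus\mathcal K_{X'},\qquad \mathcal K_Y=\mathcal K_{Y\cap W}\oplus\mathcal K_{Y'}.$$
*Moreover, $(X\cap V,Y\cap W,b)$ and $(X',Y',b)$ are dual pairs.*

The proof has three parts. We first find a square $p^2$ that is extreme among the forms nonnegative on $Y\cap W$. We then show that all $x\in X$ with $b(x,\cdot)|_W=p^2$ lie in one top space $V$. Finally, we perturb $p$ to obtain the decomposition.

**Lemma 4.2.** *For some top space $W$ of $Y$, there is a convergent sequence of quadratic forms on $W$, nonnegative on $Y\cap W$, whose contact set $\Lambda$ has $\delta(\Lambda)\ge d-1$.*

*Proof.* Fix a top space $V_0$ of $X$, and take $u_k\in X\cap V_0$ as in Lemma 2.4. Let $W_1,W_2,\dots$ be the finitely many top spaces of $Y$ for which $b$ does not vanish on $V_0\times W_j$. Eventually $b(u_k,\cdot)|_{W_j}\ne0$. Let $a_{jk}$ be this form divided by its norm, let $a_j=\lim_ka_{jk}\ne0$, and let $\Lambda_j$ be the contact set.

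Let $T$ consist of those $y\in Y$ with $b(\cdot,y)|_{V_0}\ne0$ that either lie in no top space, or lie in some $W_j$ and satisfy $a_j(y)=0$. Then $\delta(T)<d$. By Lemma 2.3, there is a nonzero multihomogeneous polynomial $F$ on $V_0^d$ that vanishes at every $d$-tuple of nonzero zeros of $b(\cdot,y)|_{V_0}$, for every $y\in T$.

Take nonzero $\xi_2,\dots,\xi_d\in X\cap V_0$ with $F(\cdot,\xi_2,\dots,\xi_d)\ne0$. Such tuples are Zariski dense. Let $v_k\in V_0$ be a unit vector orthogonal to $u_k,\xi_2,\dots,\xi_d$. The forms $\langle v_k,\cdot\rangle^2$ have a limit that does not vanish on $V_0$. By Lemma 3.1, there are $y_k\to y$ in $Y$ with
$$b(u_k,y_k)=b(\xi_i,y_k)=0\quad(2\le i\le d),\qquad b(\cdot,y)|_{V_0}\ne0.$$
Eventually $b(\cdot,y_k)|_{V_0}\ne0$ and $F(u_k,\xi_2,\dots,\xi_d)\ne0$, so $y_k\notin T$. Hence, for some $j$, eventually $y_k\in W_j$ and $a_{jk}(y_k)=0<a_j(y_k)$. Thus $y\in\Lambda_j$, and $b(\cdot,y)$ vanishes at $\xi_2,\dots,\xi_d$ but not on $V_0$. Lemma 2.3, with $r=d-1$, gives $\delta(\bigcup_j\Lambda_j)\ge d-1$. One of the $\Lambda_j$ is as required. $\square$

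For the rest of the section, fix such a top space $W$ and sequence $(a_k)$, with contact set $\Lambda$. By Lemma 2.5, $a_k\to p^2$ and $\Lambda$ is Zariski dense in the hyperplane $H:=\ker p$ of $W$. Define

$$S:=\{x\in X: b(x,\cdot)|_W=p^2\}.$$

Let $\eta$ be any linear form on $\mathbb R^m$ extending $p$. By Lemma 2.5(iii), *among any summands of $\eta^2$ there is a nonzero multiple of a point of $S$*. In particular, $S$ is nonempty.

**Lemma 4.3.** *Let $T\subseteq X$. Suppose that, for every sequence of linear forms $p_k\to p$ on $W$, there is a sequence $x_k$ converging to a point of $S$ such that, eventually, $x_k\in T$ and $b(x_k,\cdot)$ vanishes on $Y\cap\ker p_k$. Then $\delta(T)\ge d$.*

*Proof.* Choose a basis $\lambda_1,\dots,\lambda_d$ of $H$ from $\Lambda$. Write $\lambda_i=\lim_ky_{ik}$ with $y_{ik}\in(Y\cap W)\setminus H$. Let $Z_i$ be a minimal projective variety that eventually contains $y_{ik}$. By minimality, $Z_i$ is irreducible and lies in the projective space of $W$. Also by minimality, the points of $Y$ on $Z_i$ in any neighborhood of $\lambda_i$ are Zariski dense in $Z_i$. Note that $p$ does not vanish on $Z_i$.

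Let $T'$ be the set of $x\in T$ for which $b(x,\cdot)$ vanishes on none of the $Z_i$. We claim that every tuple in $(Y\cap W)^d$ close enough to $(\lambda_1,\dots,\lambda_d)$ consists of zeros of $b(x,\cdot)$ for some $x\in T'$. If not, take a sequence of counterexamples converging to $(\lambda_1,\dots,\lambda_d)$. They lie in hyperplanes $\ker p_k$ with $p_k\to p$. The corresponding $x_k$ satisfy $b(x_k,\cdot)|_W\to p^2$, so they eventually lie in $T'$, a contradiction. The claim and Lemma 2.3 give $\delta(T')\ge d$. $\square$

**Lemma 4.4.** *The set $S$ is contained in a single top space of $X$.*

*Proof. Step 1: Each point of $S$ lies in a top space.* Let $T$ be the set of points of $X$ in no top space. It is open in $X$, and $\delta(T)<d$. If $T$ contained a point $x\in S$, then Lemma 3.3, applied to $x$ and the forms $p_k^2$, would verify the hypothesis of Lemma 4.3. This is impossible.

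Suppose now that $x,x'\in S$ lie in different top spaces $V,V'$. Let $L=\operatorname{span}\{x,x'\}$. By Proposition 3.2, the projective line of $L$ is not contained in $\widehat X$. So $X\cap L$ consists of $\mathbb Rx$, $\mathbb Rx'$, and finitely many lines $\mathbb R(x+tx')$ with $t\ne0$.

*Step 2: We may assume that all these $t$ are positive.* Suppose both signs occur. Let $\alpha$ be the smallest positive value and $-\beta$ the largest negative value. For $z_+=x+\alpha x'$ and $z_-=x-\beta x'$,
$$\beta z_+z_+^T+\alpha z_-z_-^T=(\alpha+\beta)\big(xx^T+\alpha\beta\,x'x'^T\big).$$
By Lemma 2.5(iii), the forms $b(z_\pm,\cdot)|_W$ are nonnegative multiples of $p^2$, not both zero. So a multiple of $z_+$ or $z_-$ lies in $S$. It is not in $V$, and by Step 1 it lies in another top space. Take it as the new $x'$, and its top space as $V'$. Now $\mathbb Rx$ and $\mathbb Rx'$ are neighbors in the finite subset $\mathbb P(X\cap L)$ of a circle, so only one sign of $t$ occurs. Replace $x'$ by $-x'$ if necessary.

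*Step 3: Auxiliary forms.* Choose a linear form $f$ vanishing on $V'$ with $f(x)=1$, and a linear form $f'$ vanishing on $V$ with $f'(x')=1$. Let $R$ be the compact set of unit vectors in $X\setminus(V\cup V')$. By Step 2, $ff'>0$ on $R\cap L$. Hence, for some $M>0$, the form $ff'+M\operatorname{dist}(\cdot,L)^2$ is positive on $R$.

Apply Lemma 3.3 to $x'$ and $(a_k)$. We obtain $x'_k\to x'$, eventually in $X\cap V'$, such that $c_k:=b(x'_k,\cdot)|_W$ vanishes at all zeros of $a_k$ in $Y\cap W$. Put
$$\sigma_k:=ff'+M\operatorname{dist}\big(\cdot,\operatorname{span}\{x,x'_k\}\big)^2.$$
There is $\rho>0$ such that, eventually,
$$\sigma_k\ge\rho\ \text{ on }R,\qquad\sigma_k\ge0\ \text{ on }V\cup V',\qquad\sigma_k(x)=\sigma_k(x'_k)=0.$$
Moreover, $c_k\to p^2$, and the contact set of $(c_k)$ contains $\Lambda$. By Lemma 2.5(ii), $c_k|_H\ne0$ eventually. Let $c\ne0$ be the limit of the forms $c_k|_H/\|c_k|_H\|$.

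*Step 4: The form $c$ vanishes on $\Lambda$.* Take $y\in\Lambda$, and $y_k\to y$ in $Y\cap W$ as in (2.2). Let $P$ be a linear map of $\mathbb R^n$ that is zero on $V$ and the identity on $V'$. Define
$$g_k(z):=b(Pz,y_k)-b(Pz,y),\qquad q_k:=b(\cdot,y)+g_k+\rho^{-1}\|g_k\|\sigma_k.$$
Then $q_k\to b(\cdot,y)$, and the following statements hold eventually.

- On $V$, $q_k=b(\cdot,y)+\rho^{-1}\|g_k\|\sigma_k$. This is nonnegative on $X\cap V$, and $q_k(x)=p(y)^2=0$.
- On $V'$, $q_k=b(\cdot,y_k)+\rho^{-1}\|g_k\|\sigma_k$. This is nonnegative on $X\cap V'$, and $q_k(x'_k)=c_k(y_k)=0$.
- On $R$, $q_k\ge b(\cdot,y)\ge0$.

By Lemma 3.1(iii), there are $w_k\to y$ in $Y$ with $b(x,w_k)=b(x'_k,w_k)=0$ eventually. Since $\mathbb P(Y\cap W)$ is open in $\mathbb PY$, eventually $w_k\in W$. The two equations then say that $w_k\in H$ and $c_k(w_k)=0$. Hence $c(y)=0$.

As $\Lambda$ is Zariski dense in $H$, Step 4 gives $c=0$, a contradiction. $\square$

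*Proof of Theorem 4.1.* Let $V$ be the top space containing $S$. Fix $y_0\in Y\setminus W$, and put
$$T=\{x\in X\cap V:b(x,y_0)=0\}.$$
Given $p_k\to p$, extend these forms to linear forms $\eta_k\to\eta$ on $\mathbb R^m$ that vanish at $y_0$. By Lemma 3.1(ii), a fixed multiple of a suitable sequence of summands of $\eta_k^2$ converges to a point of $S$. The terms $x_k$ of this sequence eventually lie in $V$, and $b(x_k,\cdot)$ vanishes at $y_0$ and on $Y\cap\ker p_k$. Lemma 4.3 shows that $T$ is Zariski dense in $V$. Therefore
$$b(x,y_0)=0\qquad\text{for all }x\in V,\ y_0\in Y\setminus W.\tag{4.1}$$

Next, fix $x_0\in X\setminus V$. Given $\xi_1,\dots,\xi_d\in X\cap V$, choose a linear form $\ell$ vanishing at $x_0,\xi_1,\dots,\xi_d$ but not on $V$. Some summand $y$ of $\ell^2$ has $b(\cdot,y)|_V\ne0$, and $y\in W$ by (4.1). By Lemma 2.3, the set $\{y\in Y\cap W:b(x_0,y)=0\}$ is Zariski dense in $W$. Therefore
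$$b(x_0,y)=0\qquad\text{for all }x_0\in X\setminus V,\ y\in W.\tag{4.2}$$

The cones $X'$ and $Y'$ are closed. Let $E_1,E_2,F_1,F_2$ be the spans of $\mathcal K_{X\cap V},\mathcal K_{X'},\mathcal K_{Y\cap W},\mathcal K_{Y'}$. By (4.1) and (4.2), $B(E_1,F_2)=B(E_2,F_1)=0$. Since $B$ is nondegenerate on $(E_1+E_2)\times(F_1+F_2)$, both sums are direct. So $B$ is block diagonal, and the duality of $\mathcal K_X$ and $\mathcal K_Y$ holds in each block. $\square$

## 5. The Zariski dense case.

In this section, $(X,Y,b)$ is a dual pair in which $X$ and $Y$ are Zariski dense in $\mathbb R^{d+1}$, $d\ge1$. Both completely positive cones then span $\mathcal S^{d+1}$, so $B$ is nondegenerate on that space.

**Lemma 5.1.** *If $u$ is a limit direction of $X$, then $b(u,\cdot)=p^2$ for a nonzero linear form $p$. The limit directions of $Y$ that lie in $\ker p$ are Zariski dense in $\ker p$.*

*Proof.* Take $u_k\to u$ in $X$, with $u_k$ not proportional to $u$. Let $v_k$ be a unit vector in $\operatorname{span}\{u,u_k\}$ orthogonal to $u$, and let $v=\lim v_k$. Take $\xi_2,\dots,\xi_d\in X$ such that $u,v,\xi_2,\dots,\xi_d$ is a basis. Such tuples are Zariski dense.

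Eventually there is a linear form $\ell_k$ vanishing at $u_k,\xi_2,\dots,\xi_d$ but not at $u$. Normalizing a summand of $\ell_k^2$, we get a unit vector $y_k\in Y$ with
$$b(u_k,y_k)=b(\xi_i,y_k)=0<b(u,y_k).$$
Its limit $y$ lies in the contact set $\Lambda$ of the sequence $b(u_k,\cdot)$, and the nonzero form $b(\cdot,y)$ vanishes at $\xi_2,\dots,\xi_d$. By Lemma 2.3, $\delta(\Lambda)\ge d-1$. Apply Lemma 2.5(i). $\square$

**Theorem 5.2.** *Either $X=\mathbb R^{d+1}$, or $d=1$ and $X$ is a progression cone.*

*Proof.* Since $\mathbb PX$ is infinite and compact, $X$ has a limit direction $u$.

*Case (i): $d\ge2$.* By Lemma 5.1, $Y$ has infinitely many pairwise non-proportional limit directions $y$. For each of them, $b(\cdot,y)=\ell_y^2$, and the limit directions of $X$ in $\ker\ell_y$ are Zariski dense in that hyperplane. These hyperplanes are distinct, as $B$ is nondegenerate. So the limit directions of $X$ are Zariski dense in $\mathbb R^{d+1}$.

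It follows from Lemma 5.1 that $b(x,\cdot)$ has rank at most one for all $x\in\mathbb R^{d+1}$. For $x\ne0$ the rank is exactly one, so the trace is nonzero. By connectedness, the trace is always positive. Hence $b\ge0$ everywhere. Thus every $xx^T$ belongs to the dual of $\mathcal K_Y$, which is $\mathcal K_X$, and $X=\mathbb R^{d+1}$.

*Case (ii): $d=1$.* Write $b(u,\cdot)=p^2$. Choose coordinates in the two planes so that $u=e_2$ and $\ker p=\mathbb Re_2$. Then $X=X(G)$ for an unbounded closed set $G\subseteq\mathbb R$. Write $b(s,t)$ for $b((1,s),(1,t))$.

By Lemma 5.1, $e_2$ is also a limit direction of $Y$, so $b(\cdot,e_2)$ is a nonzero square. It vanishes at $e_2$. Thus the coefficients of $s^2$ and of $t^2$ in $b(s,t)$, as polynomials in the other variable, are positive constants. After rescaling $s$ and $t$, with a change of sign if needed,
$$b(s,t)=(t-\gamma s-\gamma_0)^2-D(s),$$
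where $\gamma\ge0$ and $D$ is a polynomial of degree at most two with $s^2$-coefficient $\gamma^2-1$.

The extreme rays of $\mathcal E_X$ are generated by the constant $1$ and the monic quadratics $b(\cdot,t)$ with $(1,t)\in Y$. By Example 2.1, $G$ has no unbounded gap. So every real $s$ is either in the closure of a bounded gap or an accumulation point of $G$. In both cases $b(s,t)\le0$ for some $t$. Hence $D\ge0$ on $\mathbb R$. It follows that $\gamma\ge1$, and that $D$ is constant if $\gamma=1$. Translating $s$ and $t$, we obtain
$$b(s,t)=s^2-2\gamma st+t^2-D_0,\qquad\gamma\ge1,\quad D_0\ge0.$$

If $\gamma=1$ and $D_0=0$, there are no gaps, and $X=\mathbb R^2$. Otherwise, after a common rescaling of $s$ and $t$, the polynomial $b$ is a positive multiple of one of those in Example 2.2. The endpoints of every gap are then a pair of roots (2.1). So all gaps have length $2h$ in the coordinate $s$, $\log|s|$, or $\operatorname{arsinh}s$, respectively. An accumulation point of $G$ is a double root, which occurs only at $s=0$ in the geometric case. In that case no gap contains $0$, so $0\in G$.

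Consequently $G$ is a full progression of step $2h$ in the relevant coordinate, with one progression on each open half-line in the geometric case. After a translation in the arithmetic case, or a scaling in the geometric case, $G$ is as in Example 2.2. $\square$

## 6. Self-duality.

We can now state the classification.

**Theorem 6.1.** *For a closed cone $\mathcal C$ in $\mathbb R^n$, the cone $\mathcal K_{\mathcal C}^\#$ is of CP type if and only if*
$$\mathcal C\cup-\mathcal C=X_0\cup X_1\cup\dots\cup X_r,\qquad\mathcal K_{\mathcal C}=\mathcal K_{X_0}\oplus\mathcal K_{X_1}\oplus\dots\oplus\mathcal K_{X_r}\tag{6.1}$$
*for some $r\ge0$, where*

(a) *each of $X_1,\dots,X_r$ is a subspace of dimension at least two or a progression cone, and*

(b) *$X_0$ is $\{0\}$ or a finite union of lines, and $\mathcal K_{X_0}^\#$ is of CP type.*

*Proof.* Suppose $\mathcal K_{\mathcal C}^\#$ is of CP type, so that $X=\mathcal C\cup-\mathcal C$ belongs to a dual pair. If $\delta(X)\le0$, take $X_0=X$. Otherwise apply Theorem 4.1. By Theorem 5.2, $X\cap V$ is as in (a). The dual pair $(X',Y',b)$ has smaller dimension $N$, and we conclude by induction.

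Conversely, the dual of each summand in (6.1) is of CP type, by (b), the self-duality of $\mathcal S^k_+$, and Example 2.2. A direct sum of cones of CP type is of CP type, as one sees by using block diagonal matrices. $\square$

**Theorem 6.2.** *The cone $\mathcal K_{\mathcal C}$ is self-dual with respect to some inner product on its span if and only if it has a decomposition* (6.1) *in which each of $X_1,\dots,X_r$ is a subspace or a progression cone of geometric type, and $\mathcal K_{X_0}$ is a self-dual polyhedral cone.*

*Proof.* A direct sum of self-dual cones is self-dual. Conversely, let $K=K_1\oplus K_2$ be self-dual; we recall why the summands are (compare [7, Lemma 4.1]). The cone $K\cap K_2^\perp$ is a copy of $K_1^\#$, so it has the same dimension as $K_1$. If $z=z_1+z_2$ belongs to it, with $z_i\in K_i$, then $0=\langle z,z_2\rangle\ge\|z_2\|^2$. So $K\cap K_2^\perp\subseteq K_1$, and comparing dimensions gives $K_1\perp K_2$. Hence $K_1$ and $K_2$ are self-dual.

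By Theorem 6.1, it remains to decide which progression cones $X=X(G)$ give self-dual cones. If $\mathcal K_X$ is self-dual, there is a dual pair $(X,X,b)$ with $b(x,x)>0$ for $x\ne0$. By Lemma 5.1, $b(e_2,\cdot)$ vanishes at a limit direction of $X$, which cannot be a multiple of $e_2$. So $G$ has a finite accumulation point and is of geometric type.

Conversely, let $G=\{0\}\cup\{\mu^j\}\cup\{-c\mu^j\}$, where $\mu=e^{2h}$. Consider the inner product
$$\langle A,A'\rangle:=c^2\mu\,A_{11}A'_{11}+c(1+\mu)A_{12}A'_{12}+A_{22}A'_{22}$$
on $\mathcal S^2$. On the rank-one matrices of $(1,s)$ and $(1,t)$, its value is $(st+c)(st+c\mu)$. As $t$ runs through $G\setminus\{0\}$, the two roots in $s$ run through the pairs of endpoints of all gaps of $G$. The value $t=0$ gives a positive constant, and the vector $e_2$ gives $s^2$. By Example 2.1, these generate exactly the extreme rays of the dual cone. So $\mathcal K_X$ is self-dual. $\square$

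In particular, for $G=\mathbb Z$, the cone $\mathcal K_{X(G)}$ is isomorphic to its dual, since $G'$ is a translate of $G$, but is not self-dual for any inner product.

**Corollary 6.3.** *Let $\mathcal C\ne\{0\}$ be a closed cone such that $\mathcal C$ has nonempty interior or $\mathcal C\setminus\{0\}$ is connected. The following are equivalent:*

(a) *$\mathcal C\cup-\mathcal C$ is a subspace.*

(b) *$\mathcal K_{\mathcal C}$ is isomorphic to some $\mathcal S^k_+$.*

(c) *$\mathcal K_{\mathcal C}$ is self-dual for some inner product on its span.*

(d) *$\mathcal K_{\mathcal C}$ is isomorphic to $\mathcal K_{\mathcal C}^\#$.*

(e) *$\mathcal K_{\mathcal C}^\#$ is of CP type.*

*Proof.* Each statement clearly implies the next. Assume (e). Under either hypothesis, $\mathcal K_{\mathcal C}$ is irreducible [8, Theorem 4.1]. So $X=\mathcal C\cup-\mathcal C$ is one of the sets $X_i$ in (6.1). Also, under either hypothesis, $\mathbb PX$ is a single point or uncountable. Hence $X$ is a subspace. $\square$

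The next result concerns the rank-one generated spectrahedral cones of [10].

**Corollary 6.4.** *Suppose $\mathcal K_{\mathcal C}=\mathcal S^n_+\cap\operatorname{span}\mathcal K_{\mathcal C}$. Then $\mathcal K_{\mathcal C}^\#$ is of CP type if and only if $\mathcal K_{\mathcal C}$ is a direct sum of positive semidefinite cones.*

*Proof.* Only necessity needs proof. Each summand in (6.1) inherits the hypothesis, which rules out progression cones. Let $X_0$ span a space of dimension $k\ge1$. The determinant on that space has degree $k$. It is positive on the relative interior of $\mathcal K_{X_0}$ and zero on the relative boundary. So $\mathcal K_{X_0}$ has at most $k$ facets. Its dimension is at least $k$, so it is a direct sum of copies of $\mathcal S^1_+$. $\square$

**Remark 6.5.** The summand $\mathcal K_{X_0}$ need not be simplicial. A *Poncelet polygon* is inscribed in one ellipse and circumscribed about another. If such a polygon is convex, the cone over it and its dual are both of CP type. Regular polygons with an odd number of sides give self-dual examples [1]; see [6] for the projective self-duality of Poncelet polygons. The progression cones are infinite analogues of these.

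We do not know whether every irreducible polyhedral example is a half-line or the cone over a Poncelet polygon. Our proof needs limit directions and says nothing when $\mathbb PX$ is finite. Any two extreme rays of $\mathcal K_X$ lie in a face of dimension at most three, so the question is related to lower bounds on the number of facets of 2-neighborly polytopes [12].

## 7. The copositive cone of $\mathcal C$.

We end with consequences for cones of nonnegative quadratic forms and polynomials.

**Theorem 7.1.**

(i) *Suppose that $\mathcal C$ has nonempty interior, or that $n\ge3$ and $\mathcal C$ is Zariski dense in $\mathbb R^n$. Then $\mathcal E_{\mathcal C}$ is of CP type if and only if $\mathcal C\cup-\mathcal C=\mathbb R^n$. The same condition is necessary and sufficient for $\mathcal E_{\mathcal C}$ to be self-dual for some inner product.*

(ii) *If $\mathcal C$ is a closed pointed cone with nonempty interior in $\mathbb R^n$, $n\ge2$, then $\mathcal E_{\mathcal C}$ is not isomorphic to any completely positive cone, and $\mathcal K_{\mathcal C}$ is not isomorphic to any copositive cone.*

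(iii) *Let $G\subseteq\mathbb R^m$ be infinite and let $k\ge2$. The cone of nonnegative functions on $G$ given by polynomials of degree at most $2k$ is not of CP type. In particular, it is not isomorphic to its dual, the closed moment cone.*

*Proof.* (i) In both cases $\mathcal K_{\mathcal C}$ spans $\mathcal S^n$, so $\mathcal E_{\mathcal C}=\mathcal K_{\mathcal C}^\#$. If $\mathcal E_{\mathcal C}$ is self-dual, it is isomorphic to $\mathcal K_{\mathcal C}$ and hence of CP type. Suppose that it is of CP type. When $\mathcal C$ has nonempty interior, apply Corollary 6.3. In the other case, one of the sets $X_i$ in (6.1) is Zariski dense, and since $n\ge3$ it equals $\mathbb R^n$. Conversely, if $\mathcal C\cup-\mathcal C=\mathbb R^n$, then $\mathcal E_{\mathcal C}=\mathcal S^n_+$.

(ii) Since $\mathbb R^n\setminus\{0\}$ is connected and $\mathcal C\cap-\mathcal C=\{0\}$, we have $\mathcal C\cup-\mathcal C\ne\mathbb R^n$. The first assertion follows from (i). If $\mathcal K_{\mathcal C}\cong\mathcal E_{\mathcal D}$, taking duals gives $\mathcal E_{\mathcal C}\cong\mathcal K_{\mathcal D}$, which contradicts the first assertion.

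(iii) For $g\in G$, let $v(g)$ be the vector of all monomials of degree at most $k$, evaluated at $g$. Let $X$ be the balanced closed cone generated by these vectors. The cone in question is $\mathcal K_X^\#$, and its dual is $\mathcal K_X$. Here $\delta(X)\ge1$, and $\widehat X$ lies in the $k$th Veronese variety, which contains no projective line when $k\ge2$. By Proposition 3.2, $X$ belongs to no dual pair. $\square$

## REFERENCES

[1] G.P. Barker and J. Foran. Self-dual cones in Euclidean spaces. *Linear Algebra and its Applications*, 13:147–155, 1976.

[2] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Mathematical Programming*, 120:479–495, 2009.

[3] P.J.C. Dickinson. Geometry of the copositive and completely positive cones. *Journal of Mathematical Analysis and Applications*, 380:377–395, 2011.

[4] G. Eichfelder and J. Povh. On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. *Optimization Letters*, 7:1373–1386, 2013. Erratum, with P.J.C. Dickinson, in the same volume.

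[5] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, New York, 1994.

[6] D. Fuchs and S. Tabachnikov. Self-dual polygons and self-dual curves. *Functional Analysis and Other Mathematics*, 2:203–220, 2009.

[7] J. Gouveia and B.F. Lourenço. Self-dual polyhedral cones and their slack matrices. arXiv:2207.11747.

[8] M.S. Gowda and R. Sznajder. On the irreducibility, self-duality, and non-homogeneity of completely positive cones. *Electronic Journal of Linear Algebra*, 26:177–191, 2013.

[9] J. Harris. *Algebraic Geometry: A First Course.* Springer-Verlag, New York, 1992.

[10] R. Hildebrand. Spectrahedral cones generated by rank 1 matrices. *Journal of Global Optimization*, 64:349–397, 2016.

[11] M. Ito and B.F. Lourenço. The automorphism group and the non-self-duality of $p$-cones. *Journal of Mathematical Analysis and Applications*, 471:392–410, 2019.

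[12] A. Maksimenko. On the minimum number of facets of a 2-neighborly polytope. arXiv:1808.09672.

[13] M. Nishijima. Classification of facial exposedness of completely positive cones over symmetric cones. arXiv:2608.27062.

[14] M. Nishijima and B.F. Lourenço. Non-facial exposedness of copositive cones over symmetric cones. *Journal of Mathematical Analysis and Applications*, 545, 2025.
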